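\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Shortcut Connections Beyond Gaussian Inputs:\\ Sharp Priors and Convergence in Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shortcut connection can keep gradient descent (GD) away from spurious local optima. For a two-layer non-overlapping convolutional ResNet with $k$ patches, \citet{liu} proved that GD reaches accuracy $\delta$ in $\tilde O(k^2\log(1/\delta))$ iterations. They assume Gaussian inputs, a small initial output layer, and a teacher whose residual weight satisfies $\norm{w^*}\le1$. We analyze the same network, loss and update rule under a cyclic step size schedule. For every symmetric isotropic log-concave patch distribution and every teacher with $\norm{w^*}\le2/\sqrt3$, GD converges from any initial output layer. It needs $O(\log k\,\log(k/\delta))$ iterations, with an absolute constant, unless the initial output layer is very large. Log-concavity can be replaced by the mere existence of a density when $\norm{w^*}<2/\sqrt3$ and the teacher's output weights are balanced. We show that this radius is sharp and that balance cannot be dropped. The guarantees extend to mini-batch stochastic gradient descent.
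\end{abstract}

\section{Introduction}

Residual networks \citep{he} are easier to train than their feedforward counterparts. One proposed explanation is that the shortcut already computes a rough approximation of the target, so that a zero residual weight is an informed starting point.

This explanation can be tested in a model that has both a shortcut and a spurious local optimum. \citet{du} studied the two-layer non-overlapping convolutional network
\[
g(v,a,Z)=a^\top\sigma(Z^\top v),\qquad Z\in\R^{p\times k},\quad \norm v=1,
\]
where $\sigma$ is the ReLU. They showed that randomly initialized GD can miss a teacher $(v^*,a^*)$ with constant probability. \citet{liu} wrote the filter as $v=\one/\sqrt p+w$ and imposed the \emph{shortcut prior} $\norm{w^*}\le1$. They proved that GD with step size warmup, started at $w_0=0$ and $\norm{a_0}\le|\one^\top a^*|/\sqrt k$, converges in $\tilde O(k^2\log(1/\delta))$ iterations.

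Both analyses use Gaussian inputs, for which the loss depends on the filter only through its angle to $v^*$. \citet[Remark~2]{du} leave distributions without rotation invariance as an open problem. For such distributions the mean activation varies with the filter. All $k$ patches share this mean, so it enters the loss with a weight of order $k$, and it can create new spurious optima arbitrarily close to the teacher. We therefore ask:
\begin{center}
\emph{For which inputs does the shortcut guarantee convergence, and how fast?}
\end{center}

We consider independent patches with a symmetric isotropic density, and strengthen the theorem of \citet{liu} in four ways.
\begin{itemize}
\item \emph{Inputs.} Convergence holds for every log-concave patch distribution, under the weaker prior $\norm{w^*}\le2/\sqrt3$. For teachers with balanced output weights and $\norm{w^*}<2/\sqrt3$, it holds for every density, with no moments beyond the second.
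\item \emph{Iterations.} The dependence on $k$ drops from quadratic to polylogarithmic. This is new even for Gaussian inputs, where the guarantees of \citet{du} and \citet{cao} use step sizes $O(1/k)$ and grow at least linearly in $k$.
\item \emph{Initialization.} The output layer may start anywhere in $\R^k$.
\item \emph{Sharpness.} For our schedule and balanced teachers, the critical radius of the prior is exactly $2/\sqrt3$ over all densities, and exactly $\sqrt2$ for the Gaussian. If neither balance nor log-concavity is assumed, no positive radius suffices.
\end{itemize}

The analysis has two stages. In the first, the output layer is fitted to the features computed by the shortcut. In the second, it follows its best response to the moving filter, and the filter contracts toward $v^*$. The main work is to show that the filter gradient at the best response points toward $v^*$, by a margin independent of $k$ and $p$. The idea of alternating one long step with logarithmically many short ones is due to \citet{oymak}. Section~\ref{sec:discuss} discusses this and other related work.

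\medskip\noindent\textbf{Notations:} $\norm\cdot$ is the Euclidean norm, $\one$ is an all-ones vector, and $x_\pm=\max\{\pm x,0\}$. For $a\in\R^k$, $a_\parallel$ is the projection of $a$ onto the span of $\one$, and $a_\perp=a-a_\parallel$. Logarithms are natural.

\section{Model and Algorithm}

\paragraph{Model.} Let $p\ge2$. The teacher has weights $a^*\ne0$ and $v^*=\one/\sqrt p+w^*$ with $\norm{v^*}=1$. The student and the loss are those of \citet{liu}:
\[
f(w,a,Z)=\sum_{j=1}^ka_j\,\sigma\Big(Z_j^\top\frac{\one/\sqrt p+w}{\norm{\one/\sqrt p+w}}\Big),\qquad
\cL=\frac12\,\E\big[f(w,a,Z)-g(v^*,a^*,Z)\big]^2 .
\]

\begin{assumption}\label{as:input}
The patches $Z_1,\dots,Z_k$ are independent copies of a random vector $X\in\R^p$ that has an even density and satisfies $\E XX^\top=I$.
\end{assumption}

We fix a number $\chi\in(0,1]$ such that
\[
\E|u^\top X|\ge\chi\quad\text{and}\quad \E\big[|u^\top X|\,|u'^\top X|\big]\ge\chi\qquad\text{for all orthonormal }u,u'.
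\]
Such a number exists, because both expectations are positive and continuous on a compact set. For log-concave $X$ we always take $\chi=1/3$, which Lemma~\ref{lem:lc} allows.

\paragraph{GD with Normalization.} We start from $w_0=0$ and any $a_0\in\R^k$. With $v_t=\one/\sqrt p+w_t$, the update is
\[
v_{t+1}=\frac{v_t-\eta_w\nabla_w\cL}{\norm{v_t-\eta_w\nabla_w\cL}},\qquad a_{t+1}=a_t-\eta_a\nabla_a\cL,
\]
where both gradients are taken at the current iterate. We write $\cL(v,a)$ from now on. Note that $v_t-v^*=w_t-w^*$.

The step sizes are arranged in cycles. Choose $\eta\in[1/k,1]$ and put
\[
\rho=\chi^2/4,\qquad N=\big\lceil\rho^{-1}\log(\eta k)\big\rceil .
\]
A \emph{cycle} with parameter $\varepsilon\ge0$ consists of
\[
\text{one step with }(\eta_a,\eta_w)=\Big(\eta,\frac{\varepsilon\eta}{\norm{a^*}^2}\Big),\quad\text{then $N$ steps with }(\eta_a,\eta_w)=\Big(\frac1k,0\Big).
\]
Stage I is a warmup of $S_1$ cycles with $\varepsilon=0$. Stage II uses a fixed $\varepsilon>0$. The choice $\eta=1/k$ gives $N=0$, so the step sizes are then constant within each stage. Since every small enough $\varepsilon$ will be admissible, an upper bound on $\norm{a^*}$ suffices to set $\eta_w$.

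\section{Convergence Analysis}

\begin{theorem}[Main Results]\label{thm:main}
Suppose that Assumption~\ref{as:input} holds, that $\norm{w^*}\le r$ with $r>0$, and that one of the following is true.
\begin{enumerate}
\item[(A)] $X$ is log-concave and $r=2/\sqrt3$.
\item[(B)] $r<2/\sqrt3$ and the teacher is \emph{balanced}: $(\one^\top a^*)^2\le\gamma k\norm{a^*}^2$, where $\gamma=(4-3r^2)\chi^7/3072$.
\item[(C)] $X$ is standard Gaussian, or a scale mixture of standard Gaussians, and $r<\sqrt2$.
\end{enumerate}
Then there are $\varepsilon_0,\kappa,C>0$, depending only on $\chi$ and $r$, such that the following holds for all $\eta\in[1/k,1]$, $\varepsilon\in(0,\varepsilon_0]$ and $a_0\in\R^k$.

\noindent\textbf{Stage I: Fit the output layer} (Theorem~\ref{thm:one}). Run any number
\[
S_1\ge\frac C\eta\log\Big(2k\Big(1+\frac{\norm{a_0}}{\norm{a^*}}\Big)\Big)
\]
of warmup cycles.

\noindent\textbf{Stage II: Contract to the teacher} (Theorem~\ref{thm:two}). For every $S\ge0$, all iterates after $S$ further cycles satisfy
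\[
\norm{w_t-w^*}+\frac{\norm{a_t-a^*}}{\norm{a^*}}\le C\exp(-\kappa\varepsilon\eta S/2).
\]
In case (A), the constants $\varepsilon_0,\kappa,C$ are absolute.
\end{theorem}

Take $\eta=1$ and $\varepsilon=\varepsilon_0$. Then the total number of iterations needed for accuracy $\delta\in(0,1)$ is
\[
O\Big(\log(2k)\cdot\log\frac{2k(1+\norm{a_0}/\norm{a^*})}{\delta}\Big).
\]
The setting of \citet{liu} falls under case (A) and has $\norm{a_0}\le\norm{a^*}$, so there the count is $O(\log k\,\log(k/\delta))$ for $k\ge2$. With $\eta=1/k$, the factor $\log(2k)$ becomes $k$.

Case (A) includes independent uniform or Laplace coordinates, and the uniform distribution on any symmetric convex body in isotropic position. Case (B) allows heavy tails and several modes. Its balance condition holds whenever $\one^\top a^*=0$. By the standard bound on spherical caps, it fails for at most a fraction $2e^{-\gamma k/2}$ of the directions of $a^*$. For Gaussian inputs, \citet{liu} remark that their analysis extends to the radii in case (C).

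We now introduce the quantities used in the proof. Dividing $a_t$ and $a^*$ by $\norm{a^*}$ leaves the dynamics unchanged, so \emph{we assume $\norm{a^*}=1$ in the rest of this section and in the proofs of its lemmas}. The loss is a strictly convex quadratic in $a$. Define the \emph{best response} and the \emph{tracking error} by
\[
\hat a(v)=\arg\min_a\cL(v,a),\qquad
\Phi(v,a)=\max\big\{\norm{(a-\hat a(v))_\perp},\ k\norm{(a-\hat a(v))_\parallel}\big\}.
\]
Note that $\hat a(v^*)=a^*$ and $\norm{a-\hat a(v)}\le2\Phi(v,a)$. The weight $k$ is needed because, without rotation invariance, the filter gradient amplifies errors along $\one$ by a factor of order $k$.

\begin{lemma}\label{lem:reg}
There is $\Lambda\ge1$, depending only on $\chi$, such that for all unit vectors $v,v'$,
\[
\norm{\hat a(v)}\le\Lambda,\qquad\norm{\hat a(v)-\hat a(v')}\le\Lambda\norm{v-v'},\qquad\norm{\nabla_w\cL(v,\hat a(v))}\le\Lambda\norm{v-v^*}.
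\]
Moreover, $\norm{\nabla_w\cL(v,a)-\nabla_w\cL(v,\hat a(v))}\le\Lambda\,\Phi(v,a)$ whenever $\Phi(v,a)\le1$.
\end{lemma}

The next lemma is the core of the paper. It establishes partial dissipativity, in the sense of \citet{zhou} and \citet{liu}, along the graph of $\hat a$.

\begin{lemma}[Dissipativity at the Best Response]\label{lem:diss}
In each case of Theorem~\ref{thm:main} there is $\kappa\in(0,1]$, depending only on $\chi$ and $r$, such that
\[
\langle-\nabla_w\cL(v,\hat a(v)),\,v^*-v\rangle\ge\kappa\norm{v-v^*}^2
\]
for all unit $v$ with $\norm{v-v^*}\le r$. In case (A) one can take $\kappa=1/1800$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:reg} and~\ref{app:diss}. The inner product in Lemma~\ref{lem:diss} splits into a favorable single-neuron term and a term caused by the varying mean activation. For log-concave inputs, the first is at least $9/16$ of its Gaussian value. We control the second by applying Gr\"unbaum's inequality to a tilted version of the input distribution.

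Fix the constants
\[
\alpha=\frac{\rho^2}{28\Lambda},\qquad K=\frac{8\Lambda}{\kappa},\qquad\varepsilon_0=\frac{\alpha}{2\Lambda K},\qquad\zeta=\frac\alpha K .
\]
They satisfy $\varepsilon_0\le\min\{\rho,\kappa/(8\Lambda^2)\}$ and $\zeta\le\kappa/(96\Lambda^2)$. To cover stochastic gradients later, we allow each step to use any vectors $\widetilde\nabla_a$ and $\widetilde\nabla_w\perp v$ with
\begin{equation}\label{eq:inexact}
\norm{\widetilde\nabla_a-\nabla_a\cL}\le\zeta\cE,\qquad\norm{\widetilde\nabla_w-\nabla_w\cL}\le\zeta\norm a\cE,\qquad\cE=\norm{v-v^*}+\norm{a-a^*}.
\end{equation}

\subsection{Stage I: Fit the Output Layer}

\begin{theorem}\label{thm:one}
After $S_1\ge\frac2{\rho\eta}\log\big(Kk(\norm{a_0}+\Lambda)/r\big)$ cycles with $\varepsilon=0$, we have $v=v_0$ and $\Phi(v,a)\le r/K$.
\end{theorem}

Both stages use the following lemma, proved in Appendix~\ref{app:cycle}. The long step contracts the error orthogonal to $\one$ but may amplify the error along $\one$. The short steps undo this amplification.

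\begin{lemma}\label{lem:cycle}
Consider a cycle that starts at $(v,a)$ and ends at $(v',a')$. Suppose that $B>0$ satisfies
\[
\Phi(v,a)\le B,\qquad\norm{v-v^*}\le KB,\qquad\norm{v'-v}\le\alpha\eta B .
\]
Then $\Phi(v',a')\le(1-\rho\eta/2)B$, and every output weight produced in the cycle is within $2B$ of $\hat a(v')$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The filter does not move, and $\norm{v_0-v^*}\le r$. So Lemma~\ref{lem:cycle} applies to each cycle with $B=\max\{\Phi,r/K\}$. After $S_1$ cycles,
\[
\Phi\le\max\{e^{-\rho\eta S_1/2}\,\Phi(v_0,a_0),\ r/K\}.
\]
Finally, $\Phi(v_0,a_0)\le k(\norm{a_0}+\Lambda)$.
\end{proof}

\subsection{Stage II: Contract to the Teacher}

\begin{theorem}\label{thm:two}
Let $0<D\le r$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a cycle starts with $\norm{v-v^*}\le D$ and $\Phi(v,a)\le D/K$. Then it ends with the same two bounds, with $(1-\kappa\varepsilon\eta/2)D$ in place of $D$. All iterates in the cycle satisfy $\cE\le3\Lambda D$.
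\end{theorem}

\begin{proof}
At the start of the cycle we have $\Phi\le1$, $\norm a\le3\Lambda$, and $\cE\le(1+\Lambda)D+2D/K\le3\Lambda D$. Lemma~\ref{lem:reg} and \eqref{eq:inexact} give
\[
\norm{\widetilde\nabla_w-\nabla_w\cL(v,\hat a(v))}\le\frac{\Lambda D}K+9\Lambda^2\zeta D\le\frac{\kappa D}4,\qquad\text{and hence}\quad\norm{\widetilde\nabla_w}\le2\Lambda D .
\]
Since $\widetilde\nabla_w\perp v$, the point $v-\varepsilon\eta\widetilde\nabla_w$ has norm at least one. Normalizing it is therefore the projection onto the unit ball, which is nonexpansive. By Lemma~\ref{lem:diss},
\[
\norm{v'-v^*}^2\le(1-2\kappa\varepsilon\eta)\norm{v-v^*}^2+\tfrac12\kappa\varepsilon\eta D^2+4\Lambda^2\varepsilon^2\eta^2D^2\le(1-\kappa\varepsilon\eta)D^2 .
\]
This gives the first bound. Nonexpansiveness also gives $\norm{v'-v}\le2\Lambda\varepsilon\eta D\le\alpha\eta D/K$. So Lemma~\ref{lem:cycle} applies with $B=D/K$, and it gives the second bound because $\kappa\varepsilon\le\rho$. It also gives $\cE\le(1+\Lambda)D+2D/K\le3\Lambda D$ throughout the cycle.
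\end{proof}

Theorem~\ref{thm:one} supplies the hypothesis of Theorem~\ref{thm:two} with $D=r$. Induction over the cycles proves Theorem~\ref{thm:main}.

\section{Tightness of the Assumptions}

We say that GD is \emph{trapped} if $\inf_t\norm{w_t-w^*}>0$ for exact gradients, $\eta=1/k$, every $a_0$, all sufficiently large $S_1$, and all sufficiently small $\varepsilon$. The conclusion of Theorem~\ref{thm:main} then fails for every choice of constants.

\begin{theorem}\label{thm:tight}
Let $p,k\ge2$.
\begin{enumerate}
\item[(i)] For each $r\in(2/\sqrt3,\sqrt2]$, there are $X$ satisfying Assumption~\ref{as:input} and $v^*$ with $\norm{w^*}=r$ such that GD is trapped whenever $\one^\top a^*=0$.
\item[(ii)] If $X$ is standard Gaussian, $\norm{w^*}>\sqrt2$ and $\one^\top a^*=0$, then GD is trapped.
\item[(iii)] For each $r>0$, there are $X$ satisfying Assumption~\ref{as:input} and $v^*$ with $\norm{w^*}\le r$ such that GD is trapped for $a^*=\one$.
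\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. Parts (i) and (ii) show that the thresholds in (B) and (C) cannot be increased. Part (iii) shows that neither log-concavity in (A) nor balance in (B) can simply be removed.

The threshold $2/\sqrt3$ has a simple origin. If two unit filters have inner product $c\ge0$, the infimum of the covariance of their ReLU features over all inputs in Assumption~\ref{as:input} is $(3c-1)/8$. So the shortcut's feature is guaranteed a positive correlation with the teacher's when $c>1/3$, that is, when $\norm{w^*}<2/\sqrt3$. For $c<1/3$ the correlation can be negative.

\section{Discussions}\label{sec:discuss}

\textbf{From GD to SGD.} \citet{liu} name mini-batch SGD as a further direction. Our proof tolerates the errors in \eqref{eq:inexact}, so it covers large batches. The following is proved in Appendix~\ref{app:sgd}.

\begin{corollary}\label{cor:sgd}
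In the setting of Theorem~\ref{thm:main}, suppose that $\E(u^\top X)^4\le M$ for all unit $u$. Fix a horizon $T$ and $\vartheta\in(0,1)$. Replace each gradient by its average over $n\ge2Mk^2pT/(\zeta^2\vartheta)$ fresh samples. With probability at least $1-\vartheta$, the conclusion of Theorem~\ref{thm:main} holds for all $t\le T$.
\end{corollary}

For log-concave inputs $M$ is an absolute constant. With $\eta=1$, the total number of samples is then $k^2p/\vartheta$ times a polylogarithmic factor. We have not optimized the dependence on $k$ and $p$.

\medskip\noindent\textbf{Related Work.} For Gaussian inputs, \citet{zhou} escape the spurious optimum from any initial filter by injecting noise, and \citet{li} analyze a two-layer ResNet with a fixed output layer. Beyond Gaussian inputs, \citet{dlt} treat GD for a filter with a fixed output layer, and \citet{ys} treat a single neuron. Like the latter, we reduce a gradient correlation to a planar marginal, and we obtain counterexamples by smoothing discrete distributions.

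\citet{goel} and \citet{dugoel} learn convolutional networks under symmetric inputs, even with overlapping patches and without a prior. Their updates omit $\sigma'$, so that by symmetry only the linear part of $\sigma(x)=(x+|x|)/2$ survives in expectation. \citet{cao} modify the filter gradient similarly. They treat Gaussian inputs and remark on an extension to symmetric ones. We borrow this splitting of $\sigma$, but we analyze the true gradient. There the even part survives, and it is responsible for the traps in Theorem~\ref{thm:tight}.

\medskip\noindent\textbf{Step Size Warmup and Cycles.} The two-stage design comes from \citet{liu}, who use a very small $\eta_w$ in Stage I where we use zero. \citet{oymak} proves that cycles of the kind used here accelerate strongly convex problems whose Hessian has two clusters of eigenvalues. Our loss is nonconvex, and Lemma~\ref{lem:cycle} adapts his argument to a moving target. Eliminating $a$ through its best response is the variable projection idea of \citet{golub}. We use it only in the analysis.

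\medskip\noindent\textbf{Limitations.} Our patches are independent, symmetric and isotropic. We do not know the critical radius within the log-concave class. By Theorems~\ref{thm:main} and~\ref{thm:tight}, it lies in $[2/\sqrt3,\sqrt2]$. Theorem~\ref{thm:tight} concerns the warmup schedule and does not rule out other algorithms. The constants, especially $\gamma$, are far from optimized.

\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{Preliminaries}

\subsection{The Loss and Its Gradients}

For a unit vector $v$, let $\phi=\angle(v,v^*)$, $c=\cos\phi$, $s=\sin\phi$ and $d=\norm{v-v^*}$. Put $U=v^\top X$, $V=v^{*\top}X$, and
\[
m=\E|U|,\qquad m^*=\E|V|,\qquad P=2\,\E[U_+V_+]=\tfrac12(c+\E|UV|).
\]
Then $m,m^*\in[\chi,1]$ and $P\in[0,1]$. Let $J=\one\one^\top-I$. By symmetry, $\E U_+=m/2$ and $\E U_+^2=1/2$. Independence of the patches then gives
\begin{equation}\label{eq:loss}
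\cL=\tfrac12a^\top Ha-\tfrac14a^\top(2PI+mm^*J)a^*+\tfrac12\E g^2,\qquad H=\tfrac14(2I+m^2J),
\end{equation}
where $g=g(v^*,a^*,Z)$. In particular, $\nabla_a\cL=H(a-\hat a(v))$.

The matrix $J$ acts as $\tau=-1$ on $\one^\perp$ and as $\tau=k-1$ on the span of $\one$. Let $a^*_\tau$ denote the corresponding components of $a^*$, and define
\begin{equation}\label{eq:beta}
\theta_\tau=\frac{\tau m^2}{2+\tau m^2},\qquad b_\tau=\theta_\tau\frac{m^*-Pm}{m^2},\qquad\beta_\tau=P+b_\tau m=\frac{2P+\tau mm^*}{2+\tau m^2}.
\end{equation}
Then $\hat a(v)=\sum_\tau\beta_\tau a^*_\tau$, $b_\tau=\tau(m^*-\beta_\tau m)/2$, and $|\theta_\tau|\le1$. Since $\theta_{k-1}\in[0,1]$, the number $\beta_{k-1}$ is a convex combination of $P$ and $m^*/m$.

Because $X$ has a density and finite second moments, we may differentiate in $w$ under the expectation. Let
\[
\xi=(I-vv^\top)\E[V_+1_{\{U>0\}}X],\qquad\nu=(I-vv^\top)\E[1_{\{U>0\}}X].
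\]
In $-\nabla_w\cL=(I-vv^\top)\sum_ja_j\E[(g-f)1_{\{v^\top Z_j>0\}}Z_j]$, separate the $j$-th summand of $g-f$ from the others. Using $\E[U_+X]=v/2$, we get
\begin{equation}\label{eq:grad}
-\nabla_w\cL(v,a)=(a^\top a^*)\,\xi+\tfrac12\,a^\top J(m^*a^*-ma)\,\nu .
\end{equation}
At the best response this becomes
\begin{equation}\label{eq:gradhat}
-\nabla_w\cL(v,\hat a(v))=\sum_\tau\norm{a^*_\tau}^2\beta_\tau(\xi+b_\tau\nu).
\end{equation}

Write $\E_+$ for expectation conditional on $U>0$. By symmetry, $\E_+$ and $\E$ agree on even functions of $X$. In particular, $\E_+XX^\top=I$, $\E_+U=m$ and $\E_+|V|=m^*$.

\subsection{Log-Concave Distributions in the Plane}

We use four classical facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave densities are log-concave (Pr\'ekopa; see \citealp{lv}).
\item[(F2)] A real random variable with a log-concave density and mean zero is positive with probability in $[1/e,1-1/e]$ (Gr\"unbaum's inequality; see \citealp{lv}).
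\item[(F3)] A nonnegative random variable $R$ with a log-concave density satisfies $\E R^2\le2(\E R)^2$ \citep{karlin}.
\item[(F4)] If $\mu$ is an even log-concave density, then $x\mapsto(\int_0^\infty t^3\mu(tx)\,dt)^{-1/4}$ is a norm \citep{ball}.
\end{enumerate}

\begin{lemma}\label{lem:lc}
Let $(U,Y)$ have an even log-concave density $\mu$ on $\R^2$ and identity covariance. Let $W$ be a standard Gaussian vector in $\R^2$. Then:
\begin{enumerate}
\item[(a)] $1/\sqrt2\le\E|u_1U+u_2Y|\le\sqrt3/2$ for every unit vector $u$.
\item[(b)] $\big|\E[Y\mid U>0]\big|\le(1-2/e)\,\E|Y|$.
\item[(c)] $\E F(U,Y)\ge\frac9{16}\E F(W)$ for every measurable $F\ge0$ that is positively homogeneous of degree two.
\end{enumerate}
\end{lemma}

In particular, $\E|UY|\ge\frac9{16}\cdot\frac2\pi>\frac13$. Together with (a) and (F1), this justifies the choice $\chi=1/3$.

\begin{proof}
(a) The variable $|u_1U+u_2Y|$ has second moment one and a log-concave nonincreasing density on $[0,\infty)$. The lower bound is (F3). A nonincreasing density is a mixture of uniform densities on intervals $[0,R]$. Here $\E R^2=3$, so the mean is $\E R/2\le\sqrt3/2$.

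(b) Consider the probability density proportional to $(x_2)_+\,\mu(x_1,x_2)$. It is log-concave. Its first coordinate has mean zero, because $2\E[UY_+]=\E[UY]+\E[U|Y|]=0$. By (F1) and (F2),
\[
\big|\E[Y_+1_{\{U>0\}}]-\E[Y_+1_{\{U<0\}}]\big|\le(1-2/e)\,\E Y_+ .
\]
By symmetry, $\E[Y_+1_{\{U<0\}}]=\E[Y_-1_{\{U>0\}}]$. So the left side is $\frac12|\E[Y\mid U>0]|$, while $\E Y_+=\frac12\E|Y|$.

(c) By (F4), the function $R(u)=(4\int_0^\infty t^3\mu(tu)\,dt)^{1/4}$ on the unit circle is the radial function of a symmetric convex body $\mathcal K$. Polar coordinates give
\begin{equation}\label{eq:polar}
\E F(U,Y)=\frac14\int_{S^1}F(u)R(u)^4\,du=\int_{\mathcal K}F(x)\,dx .
\end{equation}
In particular, $\int_{\mathcal K}(u^\top x)^2dx=1$ for every unit $u$.

Among sets of a given area, the centered disc minimizes $\int\norm x^2dx$. Hence $2\ge|\mathcal K|^2/(2\pi)$, that is, $|\mathcal K|\le2\sqrt\pi$. Now fix a unit $u$ and let $h=\max_{x\in\mathcal K}u^\top x$. The length of the chord $\{x\in\mathcal K:u^\top x=t\}$ is even and concave on $[-h,h]$, so it is nonincreasing in $|t|$. Therefore $1\le|\mathcal K|h^2/3$, which gives $h^4\ge9/(4\pi)$.

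This holds in every direction, so $\mathcal K$ contains the centered disc of radius $(9/(4\pi))^{1/4}$. Thus $R^4\ge9/(4\pi)$. For the Gaussian, $R^4\equiv4/\pi$. The claim follows from \eqref{eq:polar}.
\end{proof}

\section{Proof of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

By Cauchy--Schwarz, $m$ is $1$-Lipschitz and $P$ is $\sqrt2$-Lipschitz in $v$. For $\tau=-1$ and for every $\tau\ge0$,
\[
\Big|\frac{\partial\theta_\tau}{\partial m}\Big|=\frac{4|\tau|m}{(2+\tau m^2)^2}\le\frac4\chi .
\]
So $\beta_\tau=P+\theta_\tau(m^*/m-P)$ is bounded and Lipschitz in $v$, with constants depending only on $\chi$. This proves the first two bounds.

Next, $\norm\nu\le1$. Replacing $V_+$ by $V_+-U_+$ does not change $\xi$, so $\norm\xi\le d$. Also $0\le1-P=\E_+[U(U_+-V_+)]\le d$. Hence $|m^*-Pm|\le2d$, and
\begin{equation}\label{eq:b}
|b_\tau|\le2d/\chi^2 .
\end{equation}
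The third bound now follows from \eqref{eq:gradhat}.

Finally, let $u=a-\hat a(v)$. Then $\norm u\le2\Phi$ and $\norm{Ju}\le2\Phi$. When $\hat a(v)$ is replaced by $a$ in \eqref{eq:grad}, the coefficient of $\xi$ changes by $u^\top a^*$. The coefficient of $\nu$ changes by $\frac12(Ju)^\top(m^*a^*-ma-m\hat a(v))$. For $\Phi\le1$, both changes are at most $\Phi$ times a constant depending only on $\chi$. \qed

\subsection{Proof of Lemma~\ref{lem:diss}}\label{app:diss}

We may assume $v\ne v^*$. In all three cases $c=1-d^2/2>0$, so $s^2\ge d^2/2$. Write
\[
V=cU+sY,\qquad y=\E_+Y,
\]
where $Y$ is the coordinate of $X$ along the unit vector $(v^*-cv)/s$, which is orthogonal to $v$. By \eqref{eq:gradhat},
\begin{equation}\label{eq:inner}
\langle-\nabla_w\cL(v,\hat a(v)),v^*-v\rangle=\frac s2\sum_\tau\norm{a^*_\tau}^2\beta_\tau G_\tau,\qquad G_\tau=Q+b_\tau y,\quad Q=\E_+[V_+Y].
\end{equation}
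Since $V_+=V+V_-$, we have
\begin{equation}\label{eq:PQ}
P=c+\E_+[UV_-],\qquad Q=\E_+[sY^2+V_-Y].
\end{equation}
On $\{U>0\}$ we have $V_-\le sY_-$, so the integrand defining $Q$ in \eqref{eq:PQ} is at least $sY_+^2\ge0$. Since $\E_+[UY]=0$, we also have
\begin{equation}\label{eq:UY}
\E_+[UY_+]=\E_+[UY_-]=\tfrac12\E|UY|\in[\chi/2,\,1/2].
\end{equation}
For Gaussian $X$, integration in polar coordinates gives, for all $\phi$,
\begin{equation}\label{eq:gauss}
P=c+\frac{s-\phi c}\pi,\qquad Q=\Big(1-\frac\phi\pi\Big)s .
\end{equation}

\paragraph{Case (A).} Here $\phi\le\phi_1=\arccos(1/3)<1.231$. Both integrands in \eqref{eq:PQ}, multiplied by $1_{\{U>0\}}$, are nonnegative and homogeneous of degree two. Lemma~\ref{lem:lc}(c) and \eqref{eq:gauss} give
\[
Q\ge\frac9{16}\Big(1-\frac{\phi_1}\pi\Big)s\ge0.342\,s,\qquad P\ge c+\frac{9(s-\phi c)}{16\pi}\ge0.428 .
\]
For the last inequality, note that the middle expression decreases in $\phi$, and evaluate it at $\phi_1$. By Lemma~\ref{lem:lc}(a),
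\[
\beta_{-1}=\frac{2P-mm^*}{2-m^2}\ge\frac{0.856-0.75}{1.5}\ge\frac1{15},\qquad\beta_{k-1}\ge\min\Big\{P,\frac{m^*}m\Big\}\ge\frac1{15}.
\]

It remains to bound $b_\tau y$. Lemma~\ref{lem:lc}(a) and (b) give
\[
|y|\le(1-2/e)\sqrt{3/2}\;m\le0.324\,m .
\]
We claim that $|m^*-Pm|\le0.946\,sm$. For the upper bound, use $P\ge c$ and
\[
\frac{m^*-cm}s=\E\big[\,|tU+Y|-t|U|\,\big],\qquad t=\cot\phi\ge\cot\phi_1 .
\]
By the triangle inequality, the integrand is nonincreasing in $t\ge0$. Therefore
\[
\frac{m^*-Pm}s\le\frac{\E|U\cos\phi_1+Y\sin\phi_1|-m/3}{\sin\phi_1}\le\frac{\sqrt{3/2}-1/3}{\sqrt8/3}\,m\le0.946\,m .
\]
For the lower bound, $m^*\ge\E_+V=cm+sy$. Also $P\le c+s\,\E_+[UY_-]\le c+s/2$ by \eqref{eq:UY}. So $m^*-Pm\ge sy-sm/2\ge-0.824\,sm$, and the claim follows.

Since $|\theta_\tau|\le1$, we obtain $|b_\tau y|\le0.946\cdot0.324\,s\le0.307\,s$ for both values of $\tau$. Hence $G_\tau\ge0.035\,s\ge s/30$. The inner product in \eqref{eq:inner} is at least $s^2/900\ge d^2/1800$.

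\paragraph{Case (B).} Let $q=\E|UV|\ge c$. Then $mm^*\le\frac14\E(|U|+|V|)^2=(1+q)/2$, so
\[
2P-mm^*\ge c+\frac{q-1}2\ge\frac{3c-1}2\ge1-\frac{3r^2}4 .
\]
Writing $\beta=\beta_{-1}$ and $b=b_{-1}$, we get $\beta\ge(4-3r^2)/8>0$.

Put $\Delta=V-\beta U$ and $\Delta'=|V|-\beta U$. On $\{U>0\}$ we have $|\Delta'|\le|\Delta|$. Also $b=-\frac12\E_+\Delta'$. Consider the residual
\[
R=V_+-\beta U+b=\tfrac12(\Delta+\Delta'-\E_+\Delta').
\]
By \eqref{eq:beta}, $\E_+[RU]=P-\beta+bm=0$, and by definition $\E_+[RY]=G_{-1}$. Since $\Delta=(c-\beta)U+sY$, it follows that $sG_{-1}=\E_+[R\Delta]$. With variances and covariances taken under $\E_+$,
\begin{align*}
4sG_{-1}&=2\E_+\Delta^2+2\operatorname{Cov}(\Delta,\Delta')\\
&\ge\E_+\Delta^2+\E_+\Delta'^2+2\operatorname{Cov}(\Delta,\Delta')\\
&=(\E_+\Delta)^2+(\E_+\Delta')^2+\operatorname{Var}(\Delta+\Delta')\\
&\ge\tfrac12\E_+(\Delta+\Delta')^2=2\,\E_+(V_+-\beta U)^2\ge2Q^2 .
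\end{align*}
The last step is Cauchy--Schwarz applied to $Q=\E_+[(V_+-\beta U)Y]$. By \eqref{eq:PQ}, Cauchy--Schwarz and \eqref{eq:UY},
\[
Q\ge s\,\E_+Y_+^2\ge s\,(\E_+[UY_+])^2\ge s\chi^2/4 .
\]
Hence $G_{-1}\ge s\chi^4/32$, and $\beta_{-1}G_{-1}\ge\kappa_1s$ with $\kappa_1=(4-3r^2)\chi^4/256$.

For the other component, we have $0\le\beta_{k-1}\le1/\chi$, $Q\ge0$, $|y|\le1$ and $d\le\sqrt2\,s$. So \eqref{eq:b} gives $\beta_{k-1}G_{k-1}\ge-3s/\chi^3$. Balance means that $\norm{a^*_\parallel}^2\le\gamma=\kappa_1\chi^3/12\le1/4$. The sum in \eqref{eq:inner} is therefore at least $\frac34\kappa_1s-\frac14\kappa_1s$, and we can take $\kappa=\kappa_1/8$.

\paragraph{Case (C).} Write $X=RW$, where $W$ is standard Gaussian and $R>0$ is independent of $W$ with $\E R^2=1$. Then \eqref{eq:gauss} holds, $y=0$, and $m=m^*\le\sqrt{2/\pi}$. So $G_\tau=Q\ge s/2$. As a function of $c$, $P$ equals $1/\pi$ at $c=0$ and has derivative $1-\phi/\pi$. For $c\ge0$ this gives $2P-mm^*\ge c$. Hence $\beta_{-1}\ge c/2$ and $\beta_{k-1}\ge P\ge c$. By \eqref{eq:inner}, we can take $\kappa=(1-r^2/2)/16$. \qed

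\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}

For every filter, the eigenvalue of $H$ on $\one^\perp$ lies in $[1/4,1/2]\subset[\rho,1/2]$. Its eigenvalue $h$ on $\one$ lies in $[\rho k,k/2]$. Since $\eta k\ge1$,
\[
|1-\eta h|\le\max\{1-\rho,\ \eta k/2\}\le(1-\rho)\eta k .
\]

Suppose that $\tilde v\in\{v,v'\}$ and $\norm{\tilde a-\hat a(\tilde v)}\le2B$. Then $\norm{\tilde v-v^*}\le2KB$. By \eqref{eq:inexact}, the error in $\widetilde\nabla_a$ at $(\tilde v,\tilde a)$ is at most
\[
\zeta\big(2(1+\Lambda)KB+2B\big)\le6\Lambda\alpha B .
\]
Also $\norm{\hat a(v')-\hat a(v)}\le\Lambda\alpha\eta B$. Put $\omega=7\Lambda\alpha=\rho^2/4$, so that $\omega+\omega/\rho\le\rho/2$.

Consider the output weight after the long step and $j$ short steps. Let $x_j$ and $z_j$ be the norms of the $\perp$ and $\parallel$ components of its difference from $\hat a(v')$. The long step gives
\[
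x_0\le(1-\rho\eta+\omega\eta)B,\qquad z_0\le(1-\rho+\omega)\eta B .
\]
As long as $x_j,z_j\le B$, a short step gives
\[
x_{j+1}\le x_j+\omega B/k,\qquad z_{j+1}\le(1-\rho)z_j+\omega B/k .
\]
We have $N\le(\eta k-1)/\rho+1\le\eta k/\rho$. By induction, for all $j\le N$,
\begin{align*}
x_j&\le(1-\rho\eta+\omega\eta+\omega\eta/\rho)B\le(1-\rho\eta/2)B,\\
z_j&\le(1-\rho)^j(1-\rho+\omega)\eta B+\frac{\omega B}{\rho k}\le(1-\rho/2)B\max\{(1-\rho)^j\eta,\ 1/k\}.
\end{align*}
Both bounds are at most $B$. This closes the induction and proves the last claim of the lemma. Finally, $(1-\rho)^N\eta\le1/k$, so $kz_N\le(1-\rho/2)B\le(1-\rho\eta/2)B$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $\ell(v)=\cL(v,\hat a(v))$. We first show that GD cannot cross a barrier of $\ell$.

\begin{lemma}\label{lem:trap}
Suppose that the density of $X$ is bounded by a multiple of $e^{-\norm x}$. Let $\mathcal O$ be an open subset of the unit sphere with $v_0\in\mathcal O$, $v^*\notin\overline{\mathcal O}$, and $\ell(v_0)<\min_{\partial\mathcal O}\ell$. Then GD is trapped.
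\end{lemma}

\begin{proof}
Fix $\ell_0$ strictly between $\ell(v_0)$ and $\min_{\partial\mathcal O}\ell$, and let
\[
\mathcal S=\{(v,a):v\in\overline{\mathcal O},\ \cL(v,a)\le\ell_0\}.
\]
This set is compact because $H\succeq I/4$. Its filters avoid $\partial\mathcal O$, so they stay a positive distance from the complement of $\mathcal O$ in the sphere. During the warmup, $a_t\to\hat a(v_0)$. Hence Stage I ends in $\mathcal S$ for all large $S_1$.

The indicators $1_{\{v^\top x>0\}}$ and $1_{\{v'^\top x>0\}}$ differ on a double wedge of angle $\angle(v,v')$. By the density bound, $\xi$ and $\nu$ are therefore Lipschitz on the sphere. The loss is homogeneous of degree zero in the unnormalized filter. So by \eqref{eq:grad}, $\nabla_w\cL$ is Lipschitz in $(v,a)$ for $\norm v\ge1$ and bounded $a$.

Consider one step from $(v,a)\in\mathcal S$ to $(v',a')$. Change $a$ first, using $H\preceq kI$, and then change $v$. For $\eta_w\le1$ and a constant $C'$ independent of $\eta_w$ and of the point in $\mathcal S$, this gives
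\[
\cL(v',a')-\cL(v,a)\le-\frac{\norm{\nabla_a\cL}^2}{2k}-\eta_w\norm{\nabla_w\cL}^2+C'\eta_w\norm{\nabla_w\cL}\norm{\nabla_a\cL}+C'\eta_w^2\norm{\nabla_w\cL}^2 .
\]
For all small $\eta_w$, uniformly on $\mathcal S$, the right side is nonpositive and $v'\in\mathcal O$. So the iterates never leave $\mathcal S$.
\end{proof}

Our examples come from one discrete distribution. In an orthonormal basis to be chosen, let $(X^\circ_1,X^\circ_2)$ be uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$. Let the other coordinates of $X^\circ$ be independent uniform signs. For $t\in(0,1)$ and an independent standard Gaussian $W$, the vector
\[
X^t=\sqrt{1-t^2}\,X^\circ+tW
\]
satisfies Assumption~\ref{as:input} and the density bound of Lemma~\ref{lem:trap}. Formula \eqref{eq:loss} does not require a density, so it also holds for $X^\circ$. As $t\to0$, the quantities $P,m,m^*$, and hence $\ell$, converge uniformly on the sphere to their values for $X^\circ$.

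\paragraph{Parts (i) and (ii).} If $\one^\top a^*=0$, then \eqref{eq:loss} gives
\[
\ell(v)=\frac12\E g^2-\frac{(2P-mm^*)^2}{8(2-m^2)}\norm{a^*}^2 .
\]
Let $\mathcal O=\{v:2P-mm^*<0\}$. Then $\ell=\frac12\E g^2$ on $\partial\mathcal O$, and $\ell$ is strictly smaller in $\mathcal O$. At $v^*$ we have $2P-mm^*=2-m^{*2}>0$. By Lemma~\ref{lem:trap}, it suffices to show that $v_0\in\mathcal O$.

In (ii), we have $c<0$ at $v_0$. Then \eqref{eq:gauss} gives $2P<2/\pi=mm^*$.

In (i), let $c=1-r^2/2\in[0,1/3)$, and choose $\psi\in[0,\pi/4)$ with $\sin2\psi=c$. Choose the basis and the teacher so that
\[
v_0=(\cos\psi,\sin\psi,0,\dots,0),\qquad v^*=(\sin\psi,\cos\psi,0,\dots,0).
\]
For $X^\circ$, we have $UV=c$ almost surely and $m=m^*=(\cos\psi+\sin\psi)/\sqrt2$. So $2P-mm^*=(3c-1)/2<0$. The strict inequality persists for $X^t$ when $t$ is small.

\paragraph{Part (iii).} Take $a^*=\one$, the input $X^\circ$, and $v^*=(\cos\psi,\sin\psi,0,\dots,0)$ with $\psi>0$ small. For $u\in\R^p$, put
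\[
R_u=\sigma(u^\top X^\circ)-\sigma(v^{*\top}X^\circ),\qquad F(u)=\tfrac12\E R_u^2+\tfrac{k-1}2(\E R_u)^2 .
\]
Then $\cL(v,\beta\one)=kF(\beta v)$ for $\beta>0$. So $\ell(v)=kF(\beta_{k-1}(v)v)$, where $\beta_{k-1}(v)>0$ is continuous in $v$ and is the only critical point of $\beta\mapsto F(\beta v)$ on $(0,\infty)$. Set
\[
u^\circ=(\cos\psi+\lambda,\,-\lambda,\,0,\dots,0),\qquad\lambda=\frac{(k-1)\sin\psi}{2k+2}>0 .
\]
The variable $u^{\circ\top}X^\circ$ takes finitely many values, none of them zero. Hence $F$ is a quadratic near $u^\circ$, with Hessian at least $\E[1_{\{u^{\circ\top}X^\circ>0\}}X^\circ X^{\circ\top}]=I/2$. Its gradient at $u^\circ$ is
\[
\E\big[(R_{u^\circ}+(k-1)\E R_{u^\circ})\,1_{\{u^{\circ\top}X^\circ>0\}}X^\circ\big].
\]
The indicator equals one exactly when $(X_1^\circ,X_2^\circ)$ is $(\sqrt2,0)$ or $(0,-\sqrt2)$. At both points $R_{u^\circ}=\sqrt2\lambda$. Moreover, $\E R_{u^\circ}=\frac{\sqrt2}4(2\lambda-\sin\psi)$. By the choice of $\lambda$, we have $\sqrt2\lambda+(k-1)\E R_{u^\circ}=0$, so the gradient vanishes.

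Thus $u^\circ$ is a strict local minimum of $F$. It follows that $v^\circ=u^\circ/\norm{u^\circ}$ satisfies $\beta_{k-1}(v^\circ)v^\circ=u^\circ$ and is a strict local minimum of $\ell$. For small $\psi$ we have $0<\norm{v^\circ-v^*}\le r$. Choose the basis so that $v^\circ=\one/\sqrt p=v_0$, and let $\mathcal O$ be a small open cap around $v_0$ whose closure omits $v^*$. Then $\ell(v_0)<\min_{\partial\mathcal O}\ell$. This inequality persists for $X^t$ when $t$ is small, and Lemma~\ref{lem:trap} applies. \qed

\subsection{Proof of Corollary~\ref{cor:sgd}}\label{app:sgd}

Normalize $\norm{a^*}=1$. The gradients computed from one sample are
\[
(f-g)\,\sigma(Z^\top v)\qquad\text{and}\qquad(f-g)(I-vv^\top)\sum_ja_j1_{\{v^\top Z_j>0\}}Z_j .
\]
They are unbiased, and the second is orthogonal to $v$. By Minkowski's inequality,
\[
\norm{f-g}_{L^4}\le M^{1/4}\sum_j\big(|a_j-a_j^*|+|a_j^*|\,d\big)\le M^{1/4}\sqrt k\,\cE .
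\]
The squared norms of the two vector factors are at most $\sum_j(v^\top Z_j)^2$ and $\norm a^2\norm Z_F^2$. These have $L^2$ norms at most $k\sqrt M$ and $\norm a^2kp\sqrt M$. By Cauchy--Schwarz, the two sample gradients have second moments at most $Mk^2\cE^2$ and $Mk^2p\norm a^2\cE^2$.

By Chebyshev's inequality, conditionally on the past, \eqref{eq:inexact} fails at a given step with probability at most $2Mk^2p/(n\zeta^2)\le\vartheta/T$. A union bound shows that it holds at all $T$ steps with probability at least $1-\vartheta$. On this event Theorems~\ref{thm:one} and~\ref{thm:two} apply, after completing the last cycle with exact gradients if necessary. \qed

\end{document}
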